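\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\seqth}{\mathcal{T}_{\mathsf{seq}(\Z)}}
\newcommand{\scope}{\;\bullet\;}
\newcommand{\lcp}{\mathrm{lcp}}
\newcommand{\xx}{\overline{x}}
\newcommand{\ww}{\overline{w}}

\title{\textsc{Which Quantifier Prefixes Are Decidable\\ for Sequences?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Furia's theory of integer sequences combines concatenation, regular constraints, and Presburger arithmetic on the first elements of sequences.
Its universal fragment is decidable, and its $\forall\exists^3$ fragment is undecidable by a theorem of Durnev.
We settle the decidability of every quantifier prefix in this theory.
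The prefixes $\exists\forall\forall$ and $\forall\exists\exists$ are undecidable, even without regular constraints.
This lower bound is optimal: every prefix that contains neither of them as a subsequence fits into $\exists^*\forall\exists$ or $\forall^*\exists\forall$, and we show that these two fragments are decidable.
The decision procedure, for which we give no complexity bound, also applies to word equations with regular constraints over a finite alphabet.
\end{abstract}

\tableofcontents

\section{Introduction}

Lists, arrays, stacks, and queues can all be described by the sequence of values they hold, so a program verifier needs to know which statements about sequences it can decide.
For this purpose Furia \cite{Fur10} introduced the first-order theory $\seqth$ of integer sequences, and he proved that its universal fragment is in PSPACE.
Quantifiers alternate, however, as soon as a universal property is used as a hypothesis.
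Here Furia recorded a negative result: $\seqth$ contains the theory of concatenation, whose $\forall\exists^3$ fragment is undecidable \cite{Dur95}.

This paper determines how far the two results can be improved.
For a set $\mathcal Q$ of words over $\{\exists,\forall\}$, the \emph{$\mathcal Q$-fragment} consists of the prenex sentences whose prefix is in $\mathcal Q$.

\begin{theorem}\label{th:main}
The $\mathcal Q$-fragment of $\seqth$ is decidable if and only if no word of $\mathcal Q$ contains $\exists\forall\forall$ or $\forall\exists\exists$ as a (scattered) subsequence.
\end{theorem}

Thus the decidable fragment $\forall^*$ extends to $\forall^*\exists\forall$ and no further, while undecidability starts at three quantifiers instead of four.
The theorem refers to the basic syntax of \cite{Fur10}: abbreviations that hide quantifiers are expanded before the prefix is read.

The lower bound has a short proof.
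It rests on a peculiarity of $\seqth$, where one variable stands both for a sequence and for its first element, and can therefore carry a position and a value at the same time.

Most of the work goes into showing that the bound is optimal, that is, into deciding $\exists\xx\,\forall y\,\exists z \scope \phi$.
We first show that the solutions of equations in one unknown can be assembled from a bounded stock of words, even when the coefficients run through an infinite family.
We deduce that each quantifier can be restricted to words whose new factors all occur across a bounded number of places.
Finally, we code such words so that finite automata with Presburger guards can evaluate $\phi$.

\paragraph{Paper outline.}
Section~\ref{sec:theory} recalls the theory and fixes conventions.
Sections~\ref{sec:one}, \ref{sec:sparse}, and~\ref{sec:decide} carry out the three steps just described.
Section~\ref{sec:undec} proves the lower bound and can be read right after Section~\ref{sec:theory}.
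Section~\ref{sec:related} discusses related work and Section~\ref{sec:future} lists open questions.

\section{The Theory of Sequences}\label{sec:theory}

\subsection{Words}

We call sequences \emph{words} and their elements \emph{letters}; $\epsilon$ is the empty word.
For $p\neq\epsilon$, the words $p^\omega$ and ${}^\omega p$ repeat $p$ infinitely to the right and to the left.
The longest common prefix of $u$ and $v$ is $\lcp(u,v)$.
We use the following standard facts \cite{Lot83}.
A word with periods $i$ and $j$ and length at least $i+j$ has period $\gcd(i,j)$ (Fine and Wilf).
For nonempty $p$ and $q$, we have $p^\omega=q^\omega$ if $pq=qp$, and
\begin{equation}\label{eq:lcp}
\lcp(v,p^\omega)=\lcp(v,pv),
\qquad
\lcp(p^\omega,q^\omega)=\lcp(pq,qp)\ \text{ if } pq\neq qp .
\end{equation}

\subsection{Syntax and Semantics}

The variables of $\seqth$ range over $\Z^*$.
Terms are built from variables and integer constants by concatenation, addition, and subtraction.
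A word used as an integer denotes its first letter, or $0$ if it is empty.
An integer used as a word denotes a word of length one.
The atoms are word equations $U\doteq V$, integer comparisons $U=V$ and $U<V$, and regular constraints $U\in R$.
As in \cite{Fur10}, $R$ is given by a regular expression over integer constants and the symbol $\Z$, which matches any letter.
The matrix of a prenex sentence is any Boolean combination of atoms.
The formula $xx\doteq x$ expresses $x\doteq\epsilon$.

Furia's bounded length predicates are regular constraints and cost no quantifiers.
His subsequence functions are defined by adding quantifiers, which count towards the prefix.

\subsection{Examples}

Each of the following properties can be conjoined with any existential formula, and satisfiability stays in the $\exists^*\forall\exists$ fragment.
\begin{enumerate}
\item \textbf{Non-conjugacy}: $x_2$ is not a rotation of $x_1$.
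\[ \forall y \scope x_1y\not\doteq yx_2 \]
\item \textbf{Primitivity}: the nonempty word $x$ is not a power of a shorter word.
\[ \forall y\,\exists z \scope xy\doteq yx \wedge y\not\doteq\epsilon \Rightarrow y\doteq xz \]
\item \textbf{Covering}: every word of $R$ begins with one of $x_1,\dots,x_n$.
\[ \forall y\,\exists z \scope y\in R \Rightarrow y\doteq x_1z\vee\dots\vee y\doteq x_nz \]
\end{enumerate}

\subsection{Conventions}

Sections~\ref{sec:one}--\ref{sec:decide} deal with one sentence
\[ \Phi \;=\; \exists x_1,\dots,x_n\,\forall y\,\exists z \scope \phi(\xx,y,z) \]
of size $s$, with $n\geq1$ and $\phi$ quantifier-free.
A \emph{witness} is a tuple $\ww$ that satisfies $\forall y\,\exists z\scope\phi(\ww,y,z)$.

\paragraph{Bounds.}
A quantity is \emph{bounded} if it is at most a number computable from $\Phi$ and from the bounds in the hypotheses at hand.
Bounds never depend on the particular words involved.
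A length that \emph{takes boundedly many values} need not itself be bounded.

\paragraph{Signatures.}
Let $C$ be the set of integers named in the regular constraints.
Compute a morphism $h$ from $\Z^*$ to a finite monoid $M$ that recognizes all the constraints and is constant on the letters outside $C$.
The \emph{signature} of a word $w$ consists of $h(w)$ and the first letter of $w$, if there is one.
The signature of a product depends only on the signatures of its factors.

The signatures of the variables determine all integer terms, integer comparisons, and regular constraints in $\phi$.
What remains are at most $s$ \emph{equations of $\phi$}, whose sides are products of at most $s$ variables and letters.

\paragraph{Parameters.}
We also use words over $\Z\cup P$, where $P$ is a finite set of new symbols called \emph{parameters}.
A \emph{substitution} is a morphism that fixes the integers.
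If each parameter is assigned the signature of a nonempty word, then $\phi$ can be evaluated on words with parameters, by reading its equations as literal identities.
We then say that $\phi$ holds \emph{formally}.
A substitution preserves the truth value of $\phi$ if it respects signatures and makes no false equation of $\phi$ true.

\section{Equations in One Unknown}\label{sec:one}

\subsection{Plain Solutions}

Let $t_0=2|M|$.
A word is \emph{thick} if it has the same signature as all words of $a\{r_0,r_1\}^*b$, for some $a,b,r_0,r_1$ of length at most $t_0$ with $r_0\neq r_1$ and $|r_0|=|r_1|$.
A word is \emph{simple} if it is a product of at most $(s+|M|+2)t_0$ factors, each an integer or a power of a word over $C$ of length at most $|M|$.
The next lemma is a form of the usual dichotomy for regular languages \cite{GS66}.

\begin{lemma}\label{lem:thick}
Every word of $\Z^*$ is simple or thick.
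\end{lemma}
\begin{proof}
Consider the graph on $M$ with an edge from $m$ to $m\,h(e)$ for each integer $e$.
For a word $dw$ with first letter $d$, follow the path of $w$ from $h(d)$.

Suppose the path meets a strongly connected component in which some vertex has two outgoing edges inside the component.
That vertex lies on two simple cycles, with labels $c_0$ and $c_1$ that begin differently.
Take $r_0=c_0c_1$ and $r_1=c_1c_0$.
Let $a$ be $d$ followed by the label of a shortest path from $h(d)$ to the vertex, and let $b$ label a shortest path from there to $h(dw)$.

Otherwise every component on the path is a cycle or a vertex without loops.
The cycles are labeled in $C$, because the other integers label parallel edges.
So $dw$ is simple.
\end{proof}

An equation $A_0zA_1\cdots zA_k=B_0zB_1\cdots zB_{k'}$ in the unknown $z$ has \emph{coefficients} $A_i$ and $B_i$.
It is \emph{nontrivial} if its sides differ as words in the letters and $z$.

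\begin{lemma}\label{lem:basic}
Suppose a nontrivial equation has a nonempty solution.
After possibly exchanging its sides, there are $i<k$ and $Q\neq\epsilon$ such that $B_i=A_iQ$ and the equation is equivalent to
\begin{equation}\label{eq:normal}
zA_{i+1}\cdots zA_k=Q\,zB_{i+1}\cdots zB_{k'},
\end{equation}
where the right side is just $Q$ if $i=k'$.
Every solution is a prefix of $Q^\omega$.
Symmetrically, every solution is a suffix of ${}^\omega Q'$, where $Q'\neq\epsilon$ is obtained by cancelling one coefficient from the right end of another.
\end{lemma}
\begin{proof}
Cancel $A_iz$ against $B_iz$ for $i=0,1,\dots$ as long as both exist and are identical.
Since there is a nonempty solution, one of the two leading coefficients that remain is a proper prefix of the other and is followed by $z$.
This gives \eqref{eq:normal}.
There $z$ is a prefix of $Qz$, hence of $Q^\omega$.
\end{proof}

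Given values of $\xx$ and $y$, call a value of $z$ \emph{plain} if it is simple, or satisfies an equation of $\phi$ that is nontrivial as an equation in $z$.

\begin{lemma}\label{lem:plain}
If $\phi(\xx,y,z)$ holds for some $z\in\Z^*$, then it holds for a plain $z$.
\end{lemma}
\begin{proof}
A solution that is not plain is thick.
The $2^s$ words of $a\{r_0,r_1\}^sb$ are simple, have one common length, and have its signature.
By Lemma~\ref{lem:basic}, each nontrivial equation holds for at most one of them.
So one of them satisfies no nontrivial equation, and it can replace $z$.
\end{proof}

\subsection{Flat Families}

This subsection and Lemma~\ref{lem:letters} below are valid over any alphabet.

A \emph{mask} is a word of arbitrary length in which boundedly many positions are \emph{holes}.
Its instances are obtained by filling each hole with a letter.
Its \emph{atoms} are its maximal nonempty factors without holes.
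A set of words is \emph{rigid} if it is covered by the instances of boundedly many masks.
A set is \emph{flat} if its members have the form $u_1^{k_1}\cdots u_t^{k_t}$, with $t$ bounded, the $u_i$ in a rigid set, and arbitrary exponents.
For example, the simple words form a flat set.

We call a varying word rigid or flat if its values lie in such a set, and we freely split into boundedly many cases.
Bounded products preserve both properties.
A factor of a rigid word is rigid if its position and length take boundedly many values.
For rigid $u$ and $v$, the length of $\lcp(u,v)$ takes boundedly many values: the comparison stops at a hole, at the first clash between the masks, or at the end of a word.

\begin{lemma}[Cancellation]\label{lem:cancel}
If $A$ and $B$ are flat, so are their remainders after removing $\lcp(A,B)$.
The same holds for the longest common suffix.
If the given masks have no holes, neither do the resulting ones.
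\end{lemma}
\begin{proof}
Say that a word \emph{has $j$ powers} if it is $u_0p_1^{k_1}u_1\cdots p_j^{k_j}u_j$, with all $u_i$ and $p_i$ rigid and $p_i\neq\epsilon$.
We prove two statements, in the order $L(0),R(0),L(1),R(1),\dots$
\begin{description}
\item[$L(j)$:] If $A$ and $B$ have $j$ powers together, so do their remainders.
\item[$R(j)$:] If $p\neq\epsilon$ is rigid and $W$ has $j$ powers, then $W=p^mS$, where $S$ has $j$ powers and does not begin with $p$.
\end{description}
Both hold for $j=0$, by the remarks above and \eqref{eq:lcp}.

\emph{Proof of $L(j)$.}
Let $u$ and $v$ be the leading rigid factors of $A$ and $B$, say with $|u|\leq|v|$.
If $u$ is not a prefix of $v$, or if $A=u$, we are done.
Otherwise cancel $u$, so that $A$ begins with a power $p^k$.
Apply $R$ to the rest of $A$ and to $B$.
This gives $A=p^mS$ and $B=p^{m'}S'$, where $S$ and $S'$ have $j-1$ powers together and do not begin with $p$.
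If $m=m'$, apply $L(j-1)$ to $S$ and $S'$.
If $m<m'$, apply $L$ to $S$ and $p$, and append $p^{m'-m-1}S'$ to the remainder of $p$.
The case $m>m'$ is symmetric.

\emph{Proof of $R(j)$.}
Write $W=vq^lW'$, where $W'$ has $j-1$ powers.
By $R(j-1)$ we may assume that $W'$ does not begin with $q$.

Suppose first that $vq^\omega=p^\omega$.
This word equals $g^\omega$, where $g$ is the prefix of $p$ of length $\gcd(|p|,|q|)$.
Then $vq^l\in g^*g'$, where $g'$ is the prefix of $g$ of length $|v|\bmod|g|$.
Apply $R(j-1)$ to $g$ and $g'W'$ to get $W\in g^*S'$, with $S'$ not beginning with $g$.
The required $S$ is a power of $g$ followed by $S'$.

Otherwise let $e=|\lcp(vq^\omega,p^\omega)|$.
If $e\geq|v|$, then $p^\omega=v\tilde p^{\,\omega}$ for a rigid rotation $\tilde p$ of $p$.
By \eqref{eq:lcp}, $e$ takes boundedly many values and $e<|v|+|p|+|q|$.
The case $l=0$ falls under $R(j-1)$, and three cases remain.
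\begin{itemize}
\item $|vq^l|\leq e<|vq^{l+1}|$.
Then $l$ takes boundedly many values and $q^{l-1}$ is a prefix of $\tilde p$.
So $q^l$ is rigid and $R(j-1)$ applies.
\item $e<|vq^l|$. Then $|\lcp(W,p^\omega)|=e$.
\item $|vq^{l+1}|\leq e$. Then $|q|<|p|$ and $|v|\leq|\lcp(W,p^\omega)|<e<|v|+2|p|$.
\end{itemize}
In the last two cases, the largest $m$ such that $W$ begins with $p^m$ takes boundedly many values.
If $m>0$, then $p^{m-1}$ is a prefix of $vq$.
So $p^m$ is rigid, and $L(j)$ applies to $p^m$ and $W$.

All new masks are products of factors of old ones, which gives the last claim.
\end{proof}

Relative to a rigid set of nonempty words, a \emph{tile} is a word that is a prefix of $u^\omega$ and a suffix of ${}^\omega v$, for some $u$ and $v$ in the set.
The tiles need not form a flat set, but those that fit together to make up a flat word do.

\begin{lemma}[Tiling]\label{lem:tile}
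If a flat word $w$ is a product $w_1\cdots w_k$ of boundedly many tiles, then all prefixes $w_1\cdots w_i$ are flat.
\end{lemma}
\begin{proof}
We use induction on $k$; the case $k=1$ is trivial.
It suffices to treat a fixed word $w$.
Indeed, the part of a flat word before an occurrence of an atom or a hole is flat.
An atom that contains a tile boundary is a fixed word cut into at most $k$ pieces, and these are tiles once the atom is added to the rigid set.

So let $w\neq\epsilon$ be fixed and $d=\lceil|w|/k\rceil$.
Some tile $w_i$ has length at least $d$.
We show that $w_1\cdots w_{i-1}$ is flat if $i>1$; if $i=1$, the mirror argument shows that $w_2\cdots w_k$ is flat.
In both cases Lemma~\ref{lem:cancel} splits $w$ into two flat words with fewer tiles, and induction finishes the proof.

Let $w_i$ be a prefix of $u^\omega$.
If $|u|>d/4$, shorten $u$ to length $\min(|u|,d)$ and put $w'=w$.
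If $|u|\leq d/4$, let $w'$ be the factor of $w$ of length $2|u|$ that starts at the first multiple of $\lfloor d/2\rfloor$ inside $w_i$; it lies within $w_i$.
In both cases $w'$ is one of boundedly many intervals of $w$, and $|w'|\leq4k|u|$.
Moreover, $w'$ contains a copy of $u$ that is preceded in $w$ by exactly $w_1\cdots w_{i-1}u^j$, for some $j$.
By Lemma~\ref{lem:cancel} it is enough to show that this prefix is flat.

If the mask of $u$ has no atom, then $|w'|$ is bounded and there is nothing to prove.
Otherwise let $f$ be its longest atom, so that $|w'|/|f|$ is bounded.
Divide the occurrences of $f$ in $w'$ into boundedly many groups, with starting positions at most $|f|/2$ apart in each group.
By Fine and Wilf, the distances within a group are multiples of the least period of $f$.
The prefixes of $w$ before the occurrences in one group therefore lie in $vq^*$, for fixed words $v$ and $q$.
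It remains to cancel the part of $u$ before $f$.
\end{proof}

\begin{proposition}\label{prop:solve}
Consider all nontrivial equations with boundedly many occurrences of $z$ and coefficients in a given flat set.
Every solution has the form $Q^jQ_1$ or $Q_1Q^j$, with $Q$ and $Q_1$ flat.
If the coefficients are rigid, then the solutions are flat.
\end{proposition}
\begin{proof}
Let $z\neq\epsilon$ be a solution, and take $Q$ and $Q'$ from Lemma~\ref{lem:basic}.
They are flat by Lemma~\ref{lem:cancel}, and rigid if the coefficients are.
By symmetry assume $|Q|\leq|Q'|$.
Write $z=Q^jQ_1$ and $Q=Q_1Q_2$, with $Q_1\neq\epsilon$.
We must show that $Q_1$ is flat.

Call a word \emph{tiled} if it is a product of boundedly many tiles.
Flat words are tiled.
A word that is a prefix of one tiled word and a suffix of another is tiled: cut it at the tile boundaries of both.
Now $Q_1$ is a prefix of $Q$ and a suffix of $Q'$, so it is tiled.
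The right side of \eqref{eq:normal} begins with $Q^{j+1}=zQ_2$, so $Q_2$ is a prefix of $A_{i+1}z\cdots zA_k$.
Here $z=Q_1$ if $j=0$.
If $j>0$, we may replace $z$ by $Q$ in this product, because $|Q_2|<|Q|$.
Thus $Q_2$ is a prefix of a tiled word and a suffix of $Q$, so it is tiled too.
Apply Lemma~\ref{lem:tile} to $Q=Q_1Q_2$.
\end{proof}

\subsection{Choosing Solutions Uniformly}

\begin{lemma}\label{lem:letters}
For a flat set, given by its masks, there is a bounded set $X$ of letters with the following property.
Whether two members are equal does not change if their exponents are kept and the letters in their holes are renamed by a permutation that fixes $X$ pointwise.
\end{lemma}
\begin{proof}
Suppose two members are equal and a hole of one faces a letter in an atom $w$ of the other.
It suffices to bound the number of letters that arise in this way, and to let $X$ consist of them.
By Lemma~\ref{lem:cancel}, the prefix of $w$ that ends with this letter is flat.

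A flat set of prefixes of a fixed word $w$ can be described without holes.
To see this, omit the powers with exponent $0$ and consider the first hole.
The part before it is flat without holes.
By Lemma~\ref{lem:cancel}, so is the rest of $w$.
Hence the hole takes boundedly many values; fill it and repeat.
Finally, flat words without holes have boundedly many last letters.
\end{proof}

The next lemma concerns values of $y$ whose middle part is a single parameter $\Box$.

\begin{lemma}\label{lem:rigid}
Fix a tuple $\ww$ over $\Z$ and a bounded number $\lambda$.
There is a rigid set $Z$, in whose members $\Box$ occurs only in holes, such that for all $u,v\in\Z^\lambda$ and every signature of $\Box$ the following holds.
If $\phi(\ww,u\Box v,z)$ holds formally for a plain $z$, then it holds formally for some $z\in Z$.
\end{lemma}
\begin{proof}
Regard $\Box$, the letters of $u$ and $v$, and the values of integer terms as filling holes.
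The coefficients are then rigid, so the plain solutions are flat by Proposition~\ref{prop:solve}.
For simple words we use the factors in their definition.
Take $X\supseteq C\cup\{\Box\}$ from Lemma~\ref{lem:letters} for the sides of the equations.

Classify the solutions, for all $u$, $v$ and signatures together, by the following data: the masks used, the set of zero exponents, the equalities among the letters in holes and the letters of $X$, the values $h(\Box)$ and $h(z)$, and the set of true equations.
There are boundedly many classes.
In each solution keep the letters in the holes, but take the exponents from a fixed representative of its class.
This preserves the first symbol of $z$, the value $h(z)$, and, by the choice of $X$, the set of true equations.
So $\phi$ still holds, and $|z|$ now takes boundedly many values.

The simple solutions have become rigid.
Each of the others still solves a nontrivial equation.
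Hence $z=Q^jQ_1$, where $Q$ is a rigid factor of a coefficient, $Q_1$ is a rigid prefix of $Q$, and $j$ takes boundedly many values.
We may assume $j\geq1$.
Take $X'\ni\Box$ from Lemma~\ref{lem:letters} for the sides of the equations with $z=Q^iQ_1$ and $i$ arbitrary.
If every hole of $Q$ holds an integer of $X'$, then $z$ is one of boundedly many words over $\Z$.

Otherwise we show that $j$ can be replaced by a bounded exponent $i\geq1$, which makes $z$ rigid.
To study the equations, rename the letters in holes that are outside $X'$ to integers that do not occur in $\ww$.
Then $Q$ contains a symbol $e$, either $\Box$ or a renamed letter, that occurs only in holes.
Append $e$ to both sides of each equation and cut after every $e$.
With the pieces as new letters, each side has the form $\alpha_0\beta^{i-1}\alpha_1\cdots\beta^{i-1}\alpha_k$, where $\beta$ and the $\alpha$'s have bounded length.
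Up to renaming there are boundedly many such equations, and each is effectively a Presburger condition on $i$.
Their truth values are therefore ultimately periodic in $i$, with bounded threshold and period.
The same is true of $h(Q^iQ_1)$, so a suitable $i$ exists.
\end{proof}

\section{Sparse Witnesses}\label{sec:sparse}

\subsection{Sparse Words}

An \emph{anchor} is a pair $(u,v)$ of words.
A word \emph{straddles} it if it is a nonempty suffix of $u$ followed by a nonempty prefix of $v$.
A word $w$ is \emph{$\gamma$-sparse over} a tuple $\xx$ of integer words if there are $\gamma$ anchors such that every factor of $w$ of length at least $2$ occurs in $\xx$ or straddles an anchor.
We omit $\xx$ when it is empty, and say \emph{sparse} when $\gamma$ is bounded.
This is a variant of the string attractors of Kempa and Prezza \cite{KP18}.

A $\gamma$-sparse word has at most $\gamma\ell$ factors of length $\ell\geq2$ that do not occur in $\xx$.
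Taking a factor needs no new anchor, and taking a product or a power needs one.
If $W$ and the images $\eta(p)$ of boundedly many parameters are sparse, then so is $\eta(W)$.
This follows from the next observation.
\begin{quote}
$(*)$\quad Suppose an occurrence of $f$ in $\eta(W)$ is not inside the image of one symbol, and let $F$ be the shortest factor of $W$ whose image covers it.
If $F$ straddles $(u,v)$, then $f$ straddles $(\eta(u),\eta(v))$.
\end{quote}

The following lemma combines the defect theorem \cite{Lot83} with the argument of Plandowski and Rytter \cite{PR98} on shortest solutions.

\begin{lemma}\label{lem:defect}
Let $U\neq V$ be $\gamma$-sparse words over $\Z\cup P$, and let $\theta$ be a substitution with $\theta(U)=\theta(V)$.
Then $\theta=\theta_1\eta$ for substitutions $\theta_1$ and $\eta$ such that the words $\eta(p)$ are $2\gamma$-sparse and together use fewer than $|P|$ parameters.
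\end{lemma}
\begin{proof}
Among all factorizations $\theta=\theta_1\eta$ with $\eta(U)=\eta(V)$, through any set of parameters, choose one that minimizes $\sum_p|\eta(p)|$.

We may assume that $\eta$ uses fewer than $|P|$ parameters.
To see this, apply Nielsen transformations to $U$ and $V$, guided by $\eta$.
Erase every parameter whose value is empty.
If the sides still differ, their first differing symbols can be named $p$ and $\beta$, where $p$ is a parameter and the value of $\beta$ is a prefix of that of $p$.
Substitute $\beta p$ for $p$ and shorten the value of $p$ accordingly.
The process ends with identical sides.
Since $p\mapsto\beta p$ is injective, some parameter was erased on the way.
The remaining values are nonempty, so the composite substitution is no longer than $\eta$ and can replace it.

Let $f$ be a factor of some $\eta(p)$ with $|f|\geq2$.
Suppose every occurrence of $f$ in $\eta(U)$ and in $\eta(V)$ lies inside the image of one symbol.
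In all values of $\eta$, replace the occurrences of $f$ greedily from the left by a new parameter, whose value under $\theta_1$ is $\theta_1(f)$.
This has the same effect as greedy replacement in $\eta(U)=\eta(V)$, so it gives a shorter factorization, a contradiction.
By $(*)$, the word $f$ therefore straddles the image of an anchor of $U$ or $V$.
\end{proof}

\subsection{Generic Substitutions}

Call a tuple \emph{narrow} if it has at most $2^{\sqrt\ell}$ factors of each length $\ell$ above a bounded threshold.
Every tuple satisfies this inequality above some threshold.

\begin{lemma}\label{lem:generic}
Let $\xx$ be a tuple over $\Z$, and let $|P|$ and $c\geq1$ be bounded.
Let $\mathcal K$ be obtained from boundedly many masks over $\Z\cup P$ by filling the holes with integers, and suppose its members are sparse over $\xx$.
There is a bounded $\lambda$ with the following property.

For each $p\in P$, let $u_p,v_p\in\Z^\lambda$, let $m_p$ be thick, and put $\iota(p)=u_p\,p\,v_p$.
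Then there are $\gamma\geq1$ and a substitution $\theta'$ into $\Z^*$ such that, with sparseness taken over $\xx$:
\begin{enumerate}
\item[(a)] $\theta'(p)$ has the signature of $m_p$;
\item[(b)] the words of $\iota(\mathcal K)$ are $\gamma$-sparse, and $\theta'$ is injective on $c\gamma$-sparse words;
\item[(c)] every solution of a nontrivial equation with coefficients in $\theta'\iota(\mathcal K)$ is the image under $\theta'$ of a $\gamma$-sparse word.
\end{enumerate}
If $\xx$ is narrow, then $\gamma$ and the lengths $|\theta'(p)|$ are bounded.
\end{lemma}
\begin{proof}
\emph{Choice of $\lambda$.}
Consider an ordered pair $(A,B)$ of masks, where $A$ has $k\geq0$ occurrences of parameters and $B$ has more.
Let $T$ be the longest suffix of $A$ without parameters.
Let $p$ be the $(k+1)$th parameter in $B$, and let $T'$ be the maximal stretch without parameters just before it.
Call $|T|-|T'|$ the \emph{overhang} of the pair.
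Define overhangs from the right symmetrically.
Let $D$ be a bounded number, fixed below.
There are boundedly many overhangs, so for some bounded $\lambda$ none of them lies in $(\lambda,\lambda+D]$.

\emph{Choice of $\theta'$.}
Let $L$ be a large multiple of $t_0!$, and let $\ell=\lceil L^{1/4}\rceil$.
Put $\theta'(p)=a_pG_pb_p$, where the \emph{core} $G_p$ is a uniformly random word of length $L$ in $\{r_{p,0},r_{p,1}\}^*$ and $a_p,b_p,r_{p,0},r_{p,1}$ show that $m_p$ is thick.
The cores are chosen independently.
This gives (a).
We require two further properties.
\begin{enumerate}
\item[(i)] The factors of length $\ell$ at different positions of the cores are pairwise different, and none occurs in $\xx$.
\item[(ii)] If a pair has overhang above $\lambda+D$, then the $D$ positions of $T$ after position $|T'|+\lambda$ clash, outside the holes, with the first $D$ letters of $\theta'(p)$; and symmetrically from the right.
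\end{enumerate}
A failure of (ii) for one pair prescribes at least $D/t_0-2$ random choices, less the number of holes.
Fix $D$ so that (ii) fails with probability at most $1/2$.
A given coincidence in (i) has probability at most $2^{2-\ell/t_0}$.
Indeed, if the choices are revealed from left to right, each choice inside the later occurrence is prescribed by what came before.
For large $\ell$ there are at most $(|P|L)^2+|P|L\,2^{\sqrt\ell}$ coincidences to avoid.
So (i) and (ii) can be met for all large $L$, and the threshold is bounded if $\xx$ is narrow.

\emph{Recognizing cores.}
Let $W$ be $\delta$-sparse over $\xx$, and let $f$ be a factor of a core with
\begin{equation}\label{eq:long}
|f|\geq(\delta+4)\ell+2t_0 .
\end{equation}
We claim that every occurrence of $f$ in $\theta'(W)$ is \emph{genuine}: it lies at its own position in the image of its own parameter.
If it shares $\ell$ positions with a core of $\theta'(W)$, this follows from (i).
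Otherwise a part of $f$ of length $(\delta+2)\ell$ is a factor of $W$.
By (i), this part has more than $\delta\ell$ factors of length $\ell$, none of them in $\xx$, which is impossible.
In particular, if whole cores satisfy \eqref{eq:long}, then $W$ can be read off $\theta'(W)$, so $\theta'$ is injective on $\delta$-sparse words.

Take a bounded $\delta$ such that all powers of factors of words in $\iota(\mathcal K)$ are $\delta$-sparse.
Put $\gamma=\delta+(\delta+4)\ell+3t_0+1$.
Then $c\gamma\ell=O(\sqrt L)$, so (b) holds for large $L$.

\emph{Cancellation is literal.}
Let $A,B\in\mathcal K$, and suppose that $\theta'\iota(A)$ is a prefix of $\theta'\iota(B)$.
We claim that $\iota(A)$ is a prefix of $\iota(B)$.
Write $A=A'T$, where $T$ is the longest suffix without parameters.
If $A'\neq\epsilon$, its last core is genuine in $\theta'\iota(B)$, so injectivity shows that $B$ begins with $A'$.
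Thus $B=A'B'$, and $T$ is a prefix of $\theta'\iota(B')$.
If $B'$ has no parameter, we are done.
Otherwise $B'$ begins with $T'p$.
By (ii) and the choice of $\lambda$, the overhang is at most $\lambda$, so $T$ is a prefix of $T'u_p$.
This proves the claim, and the same holds for suffixes.

\emph{Proof of (c).}
Let $z\neq\epsilon$ be a solution.
By Lemma~\ref{lem:basic} and the last claim, $z$ is a prefix of $\theta'(Q)^\omega$ and a suffix of ${}^\omega\theta'(Q')$, where $Q$ and $Q'$ are factors of words in $\iota(\mathcal K)$.
So $z=\theta'(W)e$, where $W$ is a prefix of $Q^\omega$ and $e$ is empty or a proper prefix of some $\theta'(p)$.
Suppose $|e|\geq(\delta+4)\ell+3t_0$.
Then $e$ contains a prefix of $G_p$ that is genuine in ${}^\omega\theta'(Q')$, so all of $\theta'(p)$ fits into $e$, a contradiction.
Hence $e$ is shorter, $We$ is $\gamma$-sparse, and $z=\theta'(We)$.
\end{proof}

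A first consequence is an analogue of Merzlyakov's formal solutions \cite{Mer66}.

\begin{lemma}\label{lem:formal}
For every tuple $\xx$ over $\Z$ there is a bounded $\lambda$ with the following property.
Let $u,v\in\Z^\lambda$, let $m$ be thick, and give $\Box$ the signature of $m$.
There is a word $m'$ such that, if $\phi(\xx,um'v,z)$ holds for some $z$, then $\phi(\xx,u\Box v,\hat z)$ holds formally for a plain $\hat z$.
If $\xx$ is narrow, then $|m'|$ is bounded.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:generic} with $P=\{\Box\}$ to the products of at most $s$ factors, each a component of $\xx$, an integer, or $\Box$.
Put $m'=\theta'(\Box)$, and take $z$ plain by Lemma~\ref{lem:plain}.
If $z$ is simple, put $\hat z=z$.
Otherwise (c) gives a $\gamma$-sparse $\hat z$ with $\theta'(\hat z)=z$.
For a suitable bounded $c$, the sides of the equations at $(\xx,u\Box v,\hat z)$ are $c\gamma$-sparse over $\xx$.
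By (b), the same equations hold there as at $(\xx,um'v,z)$.
A nontrivial equation at the latter point comes from a nontrivial one at the former, so $\hat z$ is plain.
\end{proof}

\subsection{Restricting the Quantifiers}

\begin{proposition}\label{prop:sparse}
\begin{enumerate}
\item If $\Phi$ is true, then it has a witness whose components are sparse.
\item If $\xx$ is narrow and $\forall z\scope\neg\phi(\xx,y,z)$ holds for some $y$, then it holds for a $y$ that is sparse over $\xx$.
\item If $\phi(\xx,y,z)$ holds for some $z$, then it holds for a $z$ that is sparse over $(\xx,y)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Part 3.}
A plain $z$ is simple, or is a prefix of a power of a factor of a coefficient.

\emph{Part 2.}
Take $\lambda$ from Lemma~\ref{lem:formal}.
Unless $y$ is already sparse, $y=umv$ with $|u|=|v|=\lambda$ and $m$ thick.
If no $z$ satisfies $\phi(\xx,um'v,z)$, use $um'v$, which has bounded length.
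Otherwise $\phi(\xx,u\Box v,\hat z)$ holds formally for a plain $\hat z$, which is sparse over $\xx$ as in part~3.
Substituting $m$ for $\Box$ makes $\phi$ false, so it makes a false equation true.
Thus $m$ solves a nontrivial equation in the unknown $\Box$ whose coefficients are sparse over $\xx$.
By Lemma~\ref{lem:basic}, $m$ is sparse over $\xx$, and so is $y$.

\emph{Part 1.}
Let $\ww$ be a witness.
We collect boundedly many words from which all the necessary values of $z$ can be assembled, and then replace them by sparse words.

\emph{Step 1: collecting words.}
Take $\lambda$ from Lemma~\ref{lem:formal} for $\ww$, and $Z$ from Lemma~\ref{lem:rigid}.
Since $\ww$ is a witness, $\phi(\ww,u\Box v,z)$ holds formally for some $z\in Z$ whenever $u,v\in\Z^\lambda$ and $\Box$ has the signature of a thick word.
At these points, the equations of $\phi$ are equations in the unknown $\Box$; call them \emph{derived} equations.
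They have boundedly many occurrences of $\Box$.
For a bounded $t$, each of their coefficients is a product of at most $t$ factors, each an integer, a component of $\ww$, or an atom of $Z$.

Let $Y$ consist of the words shorter than $2\lambda$ and the words $umv$, where $u,v\in\Z^\lambda$ and $m$ is simple or solves a nontrivial derived equation.
By Proposition~\ref{prop:solve}, $Y$ is flat.
Apply that proposition again, together with Lemma~\ref{lem:plain}.
For each $y\in Y$, the formula $\phi(\ww,y,z)$ then has a solution $Q^jQ_1$ or $Q_1Q^j$, with $Q$ and $Q_1$ in one flat set.
Let $\mathcal A$ consist of the atoms of this set, the atoms of $Z$, and the components of $\ww$.
Its size is bounded.

The words compared in Step~3 are built from $\gamma$-sparse words and letters by products and powers, whose number is bounded in terms of the data above.
Fix a bounded $c$ such that all words so built are $c\gamma$-sparse, for every $\gamma\geq1$.

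\emph{Step 2: replacing them.}
We maintain a set $P$ of parameters, a substitution $\theta$, and for each $\alpha\in\mathcal A$ a sparse \emph{template} $g_\alpha$ over $\Z\cup P$ with $\theta(g_\alpha)=\alpha$.
Initially the templates are distinct parameters.

In one round, apply Lemma~\ref{lem:generic}, with $\xx$ empty, to the products of at most $t$ templates and integers.
Let $\lambda'$ be the resulting number.
If some $\theta(p)$ is not of the form $u_pm_pv_p$ with $|u_p|=|v_p|=\lambda'$ and $m_p$ thick, then it is sparse by Lemma~\ref{lem:thick}.
In that case substitute it for $p$ and start a new round.
Otherwise replace each template by its image under $\iota$, redefine $\theta(p)=m_p$, and take $\theta'$ and $\gamma$ from the lemma.
If $\theta$ is injective on $c\gamma$-sparse words, stop.
If not, factor $\theta=\theta_1\eta$ by Lemma~\ref{lem:defect}, and start a new round with the templates $\eta(g_\alpha)$ and the substitution $\theta_1$.

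Every round but the last reduces $|P|$, so all bounds remain computable.
At the end, $\theta$ and $\theta'$ give each parameter the same signature, and both are injective on $c\gamma$-sparse words.
Let $\overline g$ be the templates of $\ww$, and put $\ww'=\theta'(\overline g)$.
Its components are sparse, since the words $\theta'(p)$ have bounded length.

\emph{Step 3: $\ww'$ is a witness.}
Suppose first that
\begin{equation}\label{eq:lift}
y=\theta'(\hat y) \quad\text{and}\quad \theta(\hat y)\in Y,
\end{equation}
where $\hat y$ is a simple or $\gamma$-sparse word with at most $2\lambda$ letters added at its ends.
Take the solution of $\phi(\ww,\theta(\hat y),z)$ found in Step~1.
Replacing its atoms by their templates gives a word $\hat z$ with $z=\theta(\hat z)$.
At $(\overline g,\hat y,\hat z)$, the sides of all equations are $c\gamma$-sparse.
So the same equations hold after applying $\theta$ and after applying $\theta'$, and $\phi(\ww',y,\theta'(\hat z))$ is true.

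With $\hat y=y$, this covers every $y$ except those of the form $umv$ with $|u|=|v|=\lambda$ and $m$ thick.
For such a $y$, give $\Box$ the signature of $m$, and take $z\in Z$ for which $\phi(\ww,u\Box v,z)$ holds formally.
Replace the atoms of $z$ by their templates to get $\hat z$, and let $\theta$ and $\theta'$ fix $\Box$.
Comparing the stretches between the occurrences of $\Box$, injectivity shows that the same equations hold formally at $(\ww,u\Box v,z)$ and at $(\ww',u\Box v,\theta'(\hat z))$.

Substitute $m$ for $\Box$ at the second point.
If no false equation becomes true, we have found a solution for $y$.
Otherwise $m$ solves a nontrivial equation whose coefficients are the images under $\theta'$ of products of at most $t$ templates and integers.
By Lemma~\ref{lem:generic}(c), $m=\theta'(\hat m)$ with $\hat m$ $\gamma$-sparse.
By injectivity of $\theta'$, the word $\hat m$ solves the equation between the templates.
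So $\theta(\hat m)$ solves the corresponding derived equation, which is nontrivial because it is formally false.
Hence $\hat y=u\hat mv$ satisfies \eqref{eq:lift}, and the first case applies.
\end{proof}

\section{Deciding the $\exists^*\forall\exists$ Fragment}\label{sec:decide}

Sparse words can be arbitrarily long, so Proposition~\ref{prop:sparse} does not yet give a decision procedure.
We compress all values repeatedly, in the spirit of recompression \cite{Jez16}, and let an automaton read the compression steps.

\subsection{Blocks}

Order the alphabet linearly.
A word has a \emph{cut} just before the last letter of each factor $ba^kc$, where $a,b,c$ are letters with $b>a<c$ and $k\geq1$.
The cuts divide the word into \emph{blocks}.
Its \emph{interior} is the sequence of its blocks without the first and the last.
The following properties hold because the part $ba^k$ contains no ascent, and hence no cut.
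\begin{itemize}
\item A block is \emph{unimodal}: first nondecreasing, then nonincreasing. Every block but the last contains two different letters.
\item A cut of a factor is a cut of the whole word.
\item A cut of the word strictly inside a factor is a cut of the factor, unless it directly follows the factor's first run of equal letters. There is no such exception if the factor starts at a cut or at the beginning of the word.
\end{itemize}
Over the alphabet $\{1,\dots,K\}$, a unimodal word has the form $1^{e_1}\cdots K^{e_K}\cdots1^{e_{2K-1}}$.
We represent it by its vector of exponents.

\subsection{Codes}

The variables form three groups: $\xx$, $y$, and $z$.
Let $\emptyset=\Sigma_0\subset\Sigma_1\subset\dots\subset\Sigma_4$ be finite ordered alphabets.
Put $N=12(2s+2)$ and $|\Sigma_4\setminus\Sigma_3|=N$; the other sizes are chosen later.
A \emph{configuration} gives each variable of group $i$ a value in $\Sigma_i^*$.

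A \emph{step} has three components.
The $i$th consists of unimodal, possibly empty, words over $\Sigma_i$: a word $g(a)$ for each $a\in\Sigma_i\setminus\Sigma_{i-1}$, and words $p_v$ and $q_v$ for each variable $v$ of group $i$.
The step turns the old value $v'$ of each variable into the new value $v=p_v\,g(v')\,q_v$.
It is \emph{proper} for the old configuration if two conditions hold.
\begin{itemize}
\item The map $g$ is injective on the letters that occur in the old configuration.
\item For each variable $v$, either $v'=q_v=\epsilon$, or the blocks of $v$ are $p_v$, the images of the successive letters of $v'$, and $q_v$.
\end{itemize}
So the old configuration spells the interiors of the new one.

A \emph{history} is a finite sequence of proper steps that starts from the configuration with all values empty.
We view it as a triple $(\alpha_1,\alpha_2,\alpha_3)$ of sequences of components.
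A component is \emph{trivial} if all its words are empty, and sequences may be padded at the front with trivial components.
We call $(\alpha_1,\dots,\alpha_i)$ a \emph{code} if it becomes a history when the remaining components are trivial.
A code determines the values of the first $i$ groups.

The \emph{type} of a configuration records the following finite information:
\begin{itemize}
\item the first letter, the last letter, and the factors of length $2$ of each value;
\item the images of the values under every morphism $\Sigma_3^*\to M$;
\item the true equations with at most $2s$ occurrences of variables and at most $N$ occurrences of letters of $\Sigma_4$.
\end{itemize}

\begin{lemma}\label{lem:step}
The old type and the step determine whether the step is proper and, if it is, the new type.
For each pair of types, one can compute a Presburger formula in the exponents that defines the proper steps leading from one to the other.
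\end{lemma}
\begin{proof}
Two or more nonempty unimodal words are the blocks of their product exactly when each two consecutive ones have their junction as their only cut.
So properness depends only on the step and on the first item of the old type.
The first two items are updated directly; in the second, the dependence on each exponent is ultimately periodic.

Consider an equation with $k\leq2s$ occurrences of variables and at most $N$ letters.
Replace each $v$ by $p_v\,g(v')\,q_v$, omitting $g(v')$ if it is empty.
In each side, both ends of every $g(v')$ are cuts, and its blocks are those spelled by $v'$.
Each of the at most $k+2$ remaining stretches starts at a cut or at the beginning of a side, so its blocks can be computed from the stretch alone.

We count these blocks.
Each of the $2k$ words $p_v$ and $q_v$ accounts for at most two cuts, one inside it and one at its end.
The original letters form at most $k+2$ segments.
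Cuts are at least two positions apart, so these letters are followed by at most $(N+k+2)/2$ cuts.
The stretches therefore contain at most
\[ (k+2)+4k+(N+k+2)/2\;\leq\; N/2+6(k+2)\;\leq\; N \]
blocks.
Name such a block $a$ if it equals $g(a)$ for a letter $a$ of the old configuration.
Name the other blocks injectively by letters of $\Sigma_4\setminus\Sigma_3$.
Two words are equal exactly when their sequences of blocks are.
Hence the given equation is equivalent to one recorded in the old type.
Which one depends only on which exponents vanish and on linear equalities between exponents.
\end{proof}

\begin{lemma}\label{lem:extend}
Suppose $|\Sigma_i\setminus\Sigma_{i-1}|\geq10n(\gamma+1)$.
Take a code of the first $i-1$ groups, and values in $\Sigma_i^*$ for group $i$ that are $\gamma$-sparse over the coded values.
Then the code extends to a code of these values.
\end{lemma}
\begin{proof}
We pass repeatedly from all values to their interiors, following the given code backwards for the earlier groups.
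We maintain at most $n(\gamma+1)$ auxiliary words, each with a marked interval of at most $10$ positions, and the following invariant.
Every nonempty factor of a value of group $i$ occurs in an earlier group, or has an occurrence in an auxiliary word that meets the marked interval.
Initially, use $uv$ for each anchor $(u,v)$, with the two positions at the junction marked, and add the values of length one.
The auxiliary words may use further letters, ordered arbitrarily.

Let $F$ be a nonempty factor of the interior of a value of group $i$.
Let $f$ be the word formed by its blocks and their two neighbors.
In any other occurrence of $f$, the blocks of $F$ are again blocks.
That occurrence meets one or two further blocks on the left, and one on the right.
So if $f$ occurs in an earlier value, then $F$ occurs in the interior of that value.

Replace each auxiliary word by its sequence of blocks.
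Mark the blocks within distance two of those that meet the old marked interval.
At most $6+4=10$ blocks are marked, and the invariant is restored.
In particular, at most $10n(\gamma+1)$ different blocks occur in the interiors of group $i$ but in no earlier interior.
Name them by letters of $\Sigma_i\setminus\Sigma_{i-1}$; this defines the $i$th component of a proper step.
Nonempty values get shorter, so the process ends.
\end{proof}

\begin{lemma}\label{lem:narrow}
Coded values of $\xx$ are narrow, with a threshold computable from $n$ and $K=|\Sigma_1|$.
\end{lemma}
\begin{proof}
Let $H(\ell)$ be the largest number of nonempty factors of length at most $\ell$ in a coded tuple.
Such a factor meets at most $\lfloor\ell/2\rfloor+1$ blocks.
These blocks are spelled by a factor of the previous configuration, or they include a first or last block.
Given the blocks, there are at most $2K\ell^2$ possibilities for the factor, since a block has fewer than $2K$ runs.
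Thus $H(\ell)\leq2K\ell^2\bigl(H(\lfloor\ell/2\rfloor+1)+2n\ell\bigr)$ for $\ell\geq3$, and $H(2)\leq2K^2$.
It follows that $\log H(\ell)=O(\log^2\ell)$, with a computable constant.
\end{proof}

\subsection{The Procedure and Its Correctness}

We use finite automata that read vectors of integers and whose transitions are guarded by Presburger formulas.
The usual constructions show that they are effectively closed under Boolean operations and under projection of components, with padding, and that their emptiness is decidable.
First-order sentences about the relations they recognize are therefore decidable (see \cite{Bes08}).
The procedure is as follows.

\begin{enumerate}
\item Compute the bounds $\gamma_1,\gamma_2,\gamma_3$ in the three parts of Proposition~\ref{prop:sparse}, and put $|\Sigma_i\setminus\Sigma_{i-1}|=10n(\gamma_i+1)$ for $i=1,2,3$.
Here $\gamma_2$ is computed after $\Sigma_1$, from the threshold in Lemma~\ref{lem:narrow}.

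\item Use Lemma~\ref{lem:step} to build an automaton whose states are the types.
It reads a history and ends in the type of its last configuration.

\item Let $\nu$ range over the injective maps $\Sigma_3\to\Z$.
For each type, compute a Presburger formula in the values of $\nu$ stating that $\phi$ holds at the image under $\nu$ of a configuration of that type.
This is possible because the type gives the first letters, hence the integer terms.
It gives the images under $h\nu$ once we know which values of $\nu$ equal which elements of $C$.
It also decides the equations of $\phi$, after the values of integer terms outside $\nu(\Sigma_3)$ are named by letters of $\Sigma_4\setminus\Sigma_3$.

\item Append to $\alpha_i$ the restriction of $\nu$ to $\Sigma_i\setminus\Sigma_{i-1}$, as a last vector.
Decide the following sentence: some code of $\xx$ is such that each of its extensions to $y$ has an extension to $z$ that satisfies $\phi$.
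\end{enumerate}

A word that is $\gamma_i$-sparse over the earlier values has at most $2\gamma_i+1$ new letters, so $\nu$ can always be extended to cover it.
By Lemma~\ref{lem:extend}, each quantifier in step~4 therefore ranges over a set of values that includes all those that are $\gamma_i$-sparse over the earlier ones.
Now work from the inside out.
The restriction on $z$ is harmless by part~3 of Proposition~\ref{prop:sparse}.
The restriction on $y$ is harmless by part~2 and Lemma~\ref{lem:narrow}.
The restriction on $\xx$ is harmless by part~1.
So the sentence in step~4 is equivalent to $\Phi$, and negation takes care of the dual prefix.

\begin{theorem}\label{th:dec}
The $\exists^*\forall\exists$ and $\forall^*\exists\forall$ fragments of $\seqth$ are decidable.
\end{theorem}

Regular constraints can restrict all quantifiers to a finite alphabet without changing the prefix.
The theorem therefore also holds for the theory of concatenation with regular constraints over any finite alphabet.

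\section{Undecidable Fragments}\label{sec:undec}

Two variables can split a word $W$ as $W\doteq yz$, but then only one letter at the split is available to arithmetic, namely the first letter of $z$.
We obtain a second one by storing it in front of $y$.
Write $\dot y$ for the term $y+0$, which as a word consists of the first letter of $y$.
If $y=cu$ for a letter $c$, and $e$ is a constant, then
\begin{equation}\label{eq:trick}
\begin{aligned}
\dot y\,W\doteq y\,e\,\dot y\,z &\quad\text{says that}\quad W=u\,e\,c\,z,\\
\dot y\,W\doteq y\,\dot y\,e\,z &\quad\text{says that}\quad W=u\,c\,e\,z .
\end{aligned}
\end{equation}

\begin{theorem}\label{th:undec}
The $\exists\forall\forall$ and $\forall\exists\exists$ fragments of $\seqth$ are undecidable, even without regular constraints and without the order $<$.
\end{theorem}
\begin{proof}
We reduce from the halting problem for two-counter machines started with both counters zero, using Minsky's coding of the counters $(i,j)$ by the number $2^i3^j$ \cite{Min67}.
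The machine becomes a finite graph.
Each edge $e$ carries a linear equation $\psi_e(c,d)$ between the current value $c$ and the next value $d$.
For $k\in\{2,3\}$, an increment is $d=kc$ and a decrement is $c=kd$.
A zero test consists, for each $0<r<k$, of two consecutive edges through a new state, labeled $c=kd+r$ and $d=kc+r$.
The machine halts if and only if some run from the initial state with value $1$ reaches the final state.
All values along such runs are nonnegative.

Name the edges by distinct negative integers.
Add a further edge $e_0$ that enters the initial state and leaves no state.
Let $E$ be the set of edges that do not enter the final state, and let $\mathrm{next}(e)$ be the set of edges that leave the target of $e$.
With $W$ standing for the concatenation $e_0\,1\,x$, consider
\begin{align*}
\exists x\,\forall y\,\forall z \scope
&\bigwedge_{e\in E}\Bigl(\dot y\,W\doteq y\,e\,\dot y\,z\ \Rightarrow\bigvee_{e'\in\mathrm{next}(e)}z=e'\Bigr)\\
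{}\wedge{}&\bigwedge_{e\neq e_0}\Bigl(\dot y\,W\doteq y\,\dot y\,e\,z\ \Rightarrow\ zz\not\doteq z\wedge\psi_e(y,z)\Bigr).
\end{align*}
If $y=\epsilon$, then $\dot y=0$ and all premises are false.
Otherwise they have the meaning given in \eqref{eq:trick}.

Suppose the machine halts.
Choose $x$ so that $W=e_0c_0e_1c_1\cdots e_kc_k$ lists the edges and values of a halting run.
The negative letters are exactly the edges, so every implication holds.

Conversely, suppose the sentence holds for some $x$.
Then $W$ begins with the run $e_0\,1$.
Let $e_0c_0\cdots e_ic_i$ be a prefix of $W$ that lists a run, with $e_i\in E$.
By the first line, the next letter exists and is an edge $e_{i+1}\in\mathrm{next}(e_i)$.
By the second line, it is followed by a letter $c_{i+1}$ with $\psi_{e_{i+1}}(c_i,c_{i+1})$.
So the run continues inside $W$.
Since $W$ is finite, the run reaches the final state.

Negating the sentence gives the result for $\forall\exists\exists$.
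\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If a word of $\mathcal Q$ contains one of the two patterns, add unused quantifiers to the sentences of Theorem~\ref{th:undec}.
Now take a prefix that avoids both patterns and begins with $\exists$.
It contains at most one $\forall$, which is followed by at most one $\exists$.
So it is a subsequence of a word in $\exists^*\forall\exists$.
Prefixes that begin with $\forall$ are dual, and Theorem~\ref{th:dec} applies.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Theories of sequences.}
The closest work is Furia's \cite{Fur10}.
Theorem~\ref{th:dec} extends the decidability statement of his Theorem~4, without its PSPACE bound, and Theorem~\ref{th:undec} sharpens the first item of his Theorem~5.
Je\.z, Lin, Markgraf, and R\"ummer \cite{JLMR23} extend the quantifier-free fragment in another direction, to other element theories and to parametric automata.

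\paragraph{Quantified word equations.}
Makanin \cite{Mak77} decided the solvability of word equations.
Over a finite alphabet, Marchenkov \cite{Mar82} showed that one alternation is undecidable, even without negation, and Durnev \cite{Dur95} reached the prefix $\forall\exists^3$.
For the free semigroup of countable rank, Durnev, Zetkina, and Zetkina \cite{DZZ20} proved the prefix $\exists\forall^2\exists^3$ undecidable.
Theorem~\ref{th:undec} uses fewer quantifiers than these results, but it needs arithmetic and does not apply to concatenation alone.

On the decidable side, Vazhenin and Rozenblat \cite{VR83} treat the positive theory over a countably infinite alphabet, and Day et al.\ \cite{DGHMN18} the positive $\exists^*\forall^*$ fragment over a finite one.
Theorem~\ref{th:dec} restricts the inner quantifiers instead, and allows negation, regular constraints, and arithmetic.

\paragraph{Techniques.}
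Describing the solutions of equations in one unknown by words with variable exponents goes back to Lyndon \cite{Lyn60}, and Lemma~\ref{lem:basic} is folklore.
Nowotka and Saarela \cite{NS22} proved that one such word equation has at most three solutions unless it has infinitely many.
We need bounds that hold for an infinite family of equations at once, which Proposition~\ref{prop:solve} provides.
Section~\ref{sec:sparse} adapts Merzlyakov's use of generic words \cite{Mer66} and the compression argument of \cite{PR98}.
Section~\ref{sec:decide} takes from Je\.z \cite{Jez16} the idea of compressing an equation together with its solution.
Parsing at local minima, and bounding the number of blocks through an attractor, appear in the work of Christiansen et al.\ \cite{CEKNP21} on text indexing.

\section{Future Work}\label{sec:future}

We have not determined the complexity of the decidable fragments.
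In particular, we do not know whether Furia's PSPACE bound extends to $\forall^*\exists$ or to $\forall^*\exists\forall$.
Our results also leave the classification over finite alphabets incomplete: the decision procedure carries over, but the proof of the lower bound does not.

\begin{thebibliography}{99}

\bibitem{Bes08} A.~B\`es. An application of the Feferman--Vaught theorem to automata and logics for words over an infinite alphabet. \emph{Logical Methods in Computer Science}, 4(1), 2008.

\bibitem{CEKNP21} A.~R. Christiansen, M.~B. Ettienne, T.~Kociumaka, G.~Navarro, and N.~Prezza. Optimal-time dictionary-compressed indexes. \emph{ACM Transactions on Algorithms}, 17(1), 2021.

\bibitem{DGHMN18} J.~Day, V.~Ganesh, P.~He, F.~Manea, and D.~Nowotka. The satisfiability of extended word equations: the boundary between decidability and undecidability. arXiv:1802.00523, 2018.

\bibitem{Dur95} V.~G. Durnev. Undecidability of the positive $\forall\exists^3$-theory of a free semigroup. \emph{Siberian Mathematical Journal}, 36(5):917--929, 1995.

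\bibitem{DZZ20} V.~G. Durnev, O.~V. Zetkina, and A.~I. Zetkina. On ``simple'' algorithmically undecidable fragments of elementary theory of an infinitely generated free semigroup. \emph{Chebyshevskii Sbornik}, 21(4):56--71, 2020.

\bibitem{Fur10} C.~A. Furia. What's decidable about sequences? arXiv:1001.2100, 2010.

\bibitem{GS66} S.~Ginsburg and E.~H. Spanier. Bounded regular sets. \emph{Proceedings of the AMS}, 17, 1966.

\bibitem{Jez16} A.~Je\.z. Recompression: a simple and powerful technique for word equations. \emph{Journal of the ACM}, 63(1), 2016.

\bibitem{JLMR23} A.~Je\.z, A.~W. Lin, O.~Markgraf, and P.~R\"ummer. Decision procedures for sequence theories. In \emph{CAV}, 2023. arXiv:2308.00175.

\bibitem{KP18} D.~Kempa and N.~Prezza. At the roots of dictionary compression: string attractors. In \emph{STOC}, 2018.

\bibitem{Lot83} M.~Lothaire. \emph{Combinatorics on Words}. Addison-Wesley, 1983.

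\bibitem{Lyn60} R.~C. Lyndon. Equations in free groups. \emph{Transactions of the AMS}, 96, 1960.

\bibitem{Mak77} G.~S. Makanin. The problem of solvability of equations in a free semigroup. \emph{Matematicheskii Sbornik}, 103:147--236, 1977.

\bibitem{Mar82} S.~S. Marchenkov. Undecidability of the positive $\forall\exists$-theory of a free semigroup. \emph{Sibirskii Matematicheskii Zhurnal}, 23(1):196--198, 1982.

\bibitem{Mer66} Yu.~I. Merzlyakov. Positive formulae on free groups. \emph{Algebra i Logika}, 5(4), 1966.

\bibitem{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{NS22} D.~Nowotka and A.~Saarela. An optimal bound on the solution sets of one-variable word equations and its consequences. \emph{SIAM Journal on Computing}, 51(1), 2022.

\bibitem{PR98} W.~Plandowski and W.~Rytter. Application of Lempel--Ziv encodings to the solution of word equations. In \emph{ICALP}, 1998.

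\bibitem{VR83} Yu.~M. Vazhenin and B.~V. Rozenblat. Decidability of the positive theory of a free countably generated semigroup. \emph{Mathematics of the USSR-Sbornik}, 44, 1983.

\end{thebibliography}

\end{document}
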